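\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}

\title{\textbf{Minimax estimation under additive and multiplicative noise when the additive noise level is unknown}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate $r=f^2$ in the model $Y=f(X)U+V$. The wavelet estimators of Chesneau, El Kolei, Kou and Navarro need the value of $\E[V^2]$. We show that this knowledge is unnecessary when $f\ge0$ is not constant and $U$ is not standard normal. With both noise laws unknown and only four moments, one estimator then attains the rate $n^{-2s/(2s+d)}$ over Besov balls with $s>d/p$, without a logarithmic factor. For $s>d/4$ we also find the exact minimax rate near the two exceptional cases. If $r$ has oscillation at least $\alpha$ and $U$ is at distance of order $\nu$ from normality, the additional risk is of order $\min\{1,(n\nu^2\alpha^{4+d/(s-d/p)})^{-1}\}$. The same estimator attains this rate, and the threshold $d/4$ cannot be lowered.
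\end{abstract}

\noindent\textit{Keywords:} multiplicative noise, unknown noise level, identifiability, minimax rates, wavelets.

\section{Introduction}

We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ satisfying
\begin{equation}\label{model}
Y=f(X)U+V,
\end{equation}
where $X$ is uniform on $[0,1]^d$, the variables $X,U,V$ are independent, $\E[U^2]=1$, and at least one of $U,V$ is centered. The target is $r=f^2$, and the risk is the mean integrated square error (MISE). Models with two such noises arise in frontier estimation and in speckle imaging.

Chesneau, El Kolei, Kou and Navarro \cite{CEKN} proved that a thresholded wavelet estimator has MISE at most of order $(\ln n)n^{-2s/(2s+d)}$ when $r\in B^s_{p,q}$, $s>d/p$, and the noises have four moments. Benhaddou \cite{Ben} studied a Laguerre series counterpart. The method of \cite{CEKN} estimates
\[
\mu(x):=\E[Y^2\mid X=x]=r(x)+v,\qquad v:=\E[V^2],
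\]
and subtracts $v$. Thus $v$ must be known, although $V$ is never observed, and a wrong value makes the estimator inconsistent.

Work on variance estimation does not address this difficulty, because its target is the total conditional variance. This applies to \cite{CW,SGWH} and to the recent papers \cite{AL,DS}. Unknown noise levels have been treated in deconvolution \cite{BMa}, where the rates are logarithmic, and in frontier estimation \cite{KSV}. In both, the noise law is known up to scale. Beran and Hall \cite{BH} recover the laws of $U$ and $V$ when the factor multiplying $U$ is observed, whereas here that factor is the unknown.

The aim of this paper is to remove the knowledge of $v$ and to determine what this costs. Suppose that $v$ is only known to lie in an interval of length $\omega$. Let $\alpha$ be a lower bound for the oscillation of $r$, and let $\nu$ measure the distance from $U$ to the standard normal law. For $s>\max(d/p,d/4)$ we prove that the minimax MISE is of exact order
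\begin{equation}\label{rate}
n^{-\frac{2s}{2s+d}}+\min\Big\{\omega^2,\ \frac{1}{n\,\nu^2\,\alpha^{4+d/(s-d/p)}}\Big\}.
\end{equation}
One estimator attains it without knowing $s,p,\alpha,\nu$ or the noise laws. For fixed $\alpha,\nu>0$, this estimator attains $n^{-2s/(2s+d)}$ on the whole range $s>d/p$. The case $\omega=0$ is the setting of \cite{CEKN}, where removing the logarithm takes only standard tools. Our contribution is the second term of \eqref{rate}, which to our knowledge is new.

The construction rests on an identity. Put $\varphi_t(x)=\E[e^{\ii tY}\mid X=x]=\varphi_U(tf(x))\varphi_V(t)$, where $\varphi_U,\varphi_V$ are the characteristic functions of the noises. For any three points, with $f_i=f(x_i)$,
\begin{equation}\label{hex}
\varphi_{f_2t}(x_1)\,\varphi_{f_3t}(x_2)\,\varphi_{f_1t}(x_3)=\varphi_{f_1t}(x_2)\,\varphi_{f_2t}(x_3)\,\varphi_{f_3t}(x_1).
\end{equation}
We show that if $f$ is replaced by $\sqrt{\mu-w}$ in the subscripts, a smoothed logarithmic form of \eqref{hex} fails by an amount of order $\nu\alpha^3|w-v|$. We then estimate this defect.

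Several ideas come from earlier work. Non-normality as a source of identification goes back to Reiers\o l \cite{Re}. Gassiat, Le Corff and Leh\'ericy \cite{GLL} remove an unknown noise in multivariate deconvolution through a functional equation for characteristic functions near the origin; theirs is the closest approach we know. Identity \eqref{hex} is a closure condition of the kind used in web geometry \cite{BB}. Second-order corrections for integral functionals, and the associated smoothness threshold, come from \cite{BR,BM}; we implement them on independent subsamples as in \cite{NR}. We also use level-dependent thresholds \cite{DJ}, the shrinkage property of soft thresholding \cite{Do}, medians of means \cite{NY} and linear aggregation \cite{Ne}.

Section~\ref{prel} collects facts on wavelets. Section~\ref{main} gives the assumptions, the estimator and the results. Section~\ref{proofs} contains the proofs. The estimator is designed for theoretical purposes, and we report no simulations.

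\section{Preliminaries on wavelets}\label{prel}

We write $a\lesssim b$ if $a\le Cb$, and $a\sim b$ if $a\lesssim b\lesssim a$. Constants may depend on the basis, on $s,p,d$, and on the bounds $L,K$ introduced below. They never depend on $n,\alpha,\nu,\omega$.

\subsection{Wavelet bases on $[0,1]^d$}

We use the $m$-regular tensor product basis of \cite{CDV}, written $(\Psi_{j,k})$, with the scaling functions counted as the coarsest level. Level $j$ has $\sim2^{jd}$ elements. The levels $j<J$ span a space of dimension $2^{Jd}$, with orthogonal projection $P_J$ and kernel $P_J(x,x')$. For $1\le\pi\le\infty$,
\begin{equation}\label{wav}
\Big\|\sum_k\gamma_k\Psi_{j,k}\Big\|_\pi\lesssim2^{jd(1/2-1/\pi)}\|\gamma\|_\pi,\qquad P_J(x,x)\lesssim2^{Jd}.
\end{equation}
Let $T_\lambda(x)=\operatorname{sign}(x)(|x|-\lambda)_+$. If $|x-\beta|\le\lambda$, then $T_\lambda(x)$ lies between $0$ and $\beta$ and within $2\lambda$ of $\beta$. Since $T_\lambda$ is $1$-Lipschitz, for all $x$,
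\begin{equation}\label{soft}
|T_\lambda(x)-\beta|\le\min(|\beta|,2\lambda)+(|x-\beta|-\lambda)_+ .
\end{equation}

\subsection{Besov spaces}

Throughout, $1\le p\le\infty$, $d/p<s<m$ and $s_0:=s-d/p$. Let $\cB^s_p(L)$ be the set of functions whose wavelet coefficients satisfy $\|\beta_{j,\cdot}\|_p\le L2^{-j(s+d/2-d/p)}$ for all $j$. This is a ball of $B^s_{p,\infty}$, so all the spaces $B^s_{p,q}$ are covered. We use the following standard facts \cite{Me,Tr}.
\begin{itemize}
\item[(B1)] $\cB^s_p(L)\subset\cB^s_\pi(CL)$ for $\pi\le p$, and $\cB^s_p(L)\subset\cB^{s_0+d/\pi}_\pi(L)$ for $\pi\ge p$.
\item[(B2)] A function in $\cB^s_p(L)$ is continuous. On any subcube of side $\ell$ it is uniformly within $C\ell^{s_0}$ of a polynomial of degree at most $m$.
\item[(B3)] Suppose that a function is supported on a set of measure $\vartheta$, and that its derivatives of each order $0\le i\le m$ are bounded by $\ell^{-i}$, where $\ell\le1$. Then it belongs to $\cB^s_p(C\vartheta^{1/p}\ell^{-s})$.
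\end{itemize}

\section{Assumptions, estimators and main results}\label{main}

Fix a known constant $L\ge1$.
\begin{itemize}
\item[\textbf{A.1}] $r\in\cB^s_p(L)$ and $r\le L$.
\item[\textbf{A.2}] $X$ is uniform on $[0,1]^d$, and $X,U,V$ are mutually independent.
\item[\textbf{A.3}] $\E[U^2]=1$, $\E[U^4]\le L$, $\E[V^4]\le L$ and $\E[U]\E[V]=0$.
\item[\textbf{A.4}] $v$ belongs to a known closed interval $\cI\subset[0,L]$ of length $\omega\ge0$.
\end{itemize}
For $\omega=0$ these are the conditions used in the proofs of \cite{CEKN}. For $\cI=[0,L]$, A.4 follows from A.3 and carries no information.

The next two assumptions involve parameters $\alpha,\nu\in[0,1]$ and $K\ge1$, none of which is known to the estimator. Put $t_0=1/(20L^3)$ and $t_1=t_0/(2L)$. Since $|\varphi_U(t)-1|\le|t|$, the principal logarithm defines
\[
\chi(t):=\log\varphi_U(t)+t^2/2,\qquad0\le t\le1/2 .
\]
\begin{itemize}
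\item[\textbf{A.5}] $f\ge0$, $\max r\ge1/L$ and $\max r-\min r\ge\alpha$.
\item[\textbf{A.6}] $\displaystyle\inf_{z\in\mathbb C}\ \sup_{0\le t\le t_1}|\chi(t)-zt^2|\ge\nu/K$ \ and \ $\displaystyle\sup_{0\le t\le1/2}|\chi'(t)|\le K\nu$.
\end{itemize}
Assumption A.6 says that the departure from normality is of order $\nu$. Every $U$ in A.3 that is not standard normal satisfies it with $\nu=1$ and some $K$; see the proof of Corollary~\ref{cor}. Let $\cH_0$ be the class of models satisfying A.1--A.4, and $\cH(\alpha,\nu)$ the class satisfying A.1--A.6.

Split the data into disjoint subsamples $\cS_1,\cS_2,\cS_3$ of size $N=\lfloor n/3\rfloor$. Let $J$ be the largest integer with $2^{Jd}\le n$. Let $\hat\beta^{(Q)}_{j,k}$ be a median of the means of $Y_i^2\Psi_{j,k}(X_i)$ over $Q$ disjoint blocks of $\cS_1$ of size $\lfloor N/Q\rfloor$.

\paragraph{Estimation of $\mu$.} For each level $j_*<J$, set
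\[
\hat\mu_{j_*}=\sum_{j<J}\sum_kT_{\lambda_j}\big(\hat\beta^{(5)}_{j,k}\big)\Psi_{j,k},\qquad\lambda_j=n^{-1/2}2^{d(j-j_*)_+/2}.
\]
Let $(e_l)$ be an orthonormal basis of the span of these functions, and define
\[
\hat\mu=\sum_l\Big(\frac1N\sum_{i\in\cS_2}Y_i^2e_l(X_i)\Big)e_l .
\]

\paragraph{A pilot estimator and its level sets.} With $Q=\lceil16\ln n\rceil$ and $\lambda=8L^{3/2}\lfloor N/Q\rfloor^{-1/2}$, let $\tilde\mu=\sum_{j<J}\sum_kT_\lambda(\hat\beta^{(Q)}_{j,k})\Psi_{j,k}$. Put
\[
M=\max\tilde\mu,\qquad\tilde\alpha=M-\min\tilde\mu,\qquad\cY=\Big[M-\frac1{2L},M+\frac1{2L}\Big].
\]
For $0\le l\le n$ and $i=1,2,3$, put
\[
b_l=\frac{2^{-l}\tilde\alpha}{100L^2},\qquad A_{l,i}=\{x:\ |\tilde\mu(x)-(M-5ib_l)|\le b_l\}.
\]
We write $|A|$ for the measure of $A$ and $\langle h\rangle_A=|A|^{-1}\int_Ah$. For complex $F\in C^3(\cY)$ we write $\|F\|_*=\max_{0\le i\le3}\|F^{(i)}\|_\infty$.

\paragraph{Averages over the level sets.} Let $\Delta=\mu-\tilde\mu$ and $D=P_J\Delta$. Set $W_i=Y_i^2-\tilde\mu(X_i)$ and $\tilde D=N^{-1}\sum_{i\in\cS_2}W_iP_J(\cdot,X_i)$. For a bounded function $h$, we estimate $\int h\varphi_t$, $\int h\Delta$ and $\int hD$ by
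\begin{equation}\label{lin}
\frac1N\sum_{i\in\cS_3}h(X_i)e^{\ii tY_i},\qquad\frac1N\sum_{i\in\cS_3}h(X_i)W_i,\qquad\frac1N\sum_{i\in\cS_3}(P_Jh)(X_i)W_i .
\end{equation}
We estimate $\int h\varphi_tD$, $\int h\Delta D$ and $\int hD^2$ by the same three formulas with $h\tilde D$ in place of $h$.

Let $A$ be one of the sets $A_{l,i}$ and let $F,G\in C^3(\cY)$. With $F,G$ and their derivatives evaluated at $\tilde\mu(x)$, define
\begin{align*}
S_A(F)&=\big\langle F+F'\Delta+F''(\Delta D-D^2/2)\big\rangle_A,\\
R_{A,t}(F,G)&=\big\langle(\varphi_t-F-F'\Delta)(G+G'D)-F''G(\Delta D-D^2/2)\big\rangle_A .
\end{align*}
After expansion, each term is either known or one of the six integrals above. Substituting their estimators gives $\hat S_A$ and $\hat R_{A,t}$. For $0\le t\le t_0$, let $\hat F_{A,t}$ minimize
\[
\sup_{\|G\|_*\le1}|\hat R_{A,t}(F,G)|\quad\text{over}\quad\mathcal F=\{F:\|F-1\|_*\le1/2\}.
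\]
We estimate $\Lambda_A(z):=\langle\log\varphi_{\sqrt z}\rangle_A$ by $\hat\Lambda_A(z):=\hat S_A(\log\hat F_{A,\sqrt z})$.

\paragraph{Estimation of $v$ and $r$.} For $0\le w\le M-3/(4L)$, $0<\tau\le t_0^2/2$ and $z\ge0$, set
\[
\varrho_w(y)=\frac{y-w}{M-w},\qquad H_{z,w,\tau}(y)=\frac1{\varrho_w(y)}\Big(1-\frac z{\tau\varrho_w(y)}\Big)_+^4,\qquad y\in\cY .
\]
Here $1/3\le\varrho_w\le5/3$. Hence $H_{z,w,\tau}$ vanishes for $z\ge5\tau/3$, and $\|H_{z,w,\tau}\|_*\lesssim1$ uniformly. We measure the defect in \eqref{hex} by an integrated $3\times3$ determinant, whose rows are indexed by $i$:
\[
\hat\Gamma_l(w,\tau)=\int_0^{t_0^2}\det\Big(1,\ \hat\Lambda_{A_{l,i}}(z),\ \hat S_{A_{l,i}}(H_{z,w,\tau})\Big)_{i=1,2,3}\,dz .
\]
Let $\tilde v$ minimize $\sum_{l=0}^n4^{-l^2}\sup_\tau|\hat\Gamma_l(w,\tau)|$ over $w$, and let $\hat v$ be the point of $\cI$ nearest to $\tilde v$. Our estimator is
\[
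\hat r:=\hat\mu-\hat v .
\]
In each minimization we take the first element of a countable dense set whose value is within $1/n$ of the infimum, which ensures measurability. If some step is undefined, the corresponding output $\hat\mu$ or $\tilde v$ is set to $0$.

For $n\ge3$, let $\varepsilon_n=1/n$ if $s>d/4$, $\varepsilon_n=\ln n/n$ if $s=d/4$, and $\varepsilon_n=n^{-4s/d}$ if $s<d/4$. In all three cases $\varepsilon_n=o(n^{-2s/(2s+d)})$. We use the convention $1/0=\infty$.

\begin{theorem}\label{upper}
Let $d/p<s<m$. Uniformly over $\cH_0$,
\begin{equation}\label{u1}
\E\|\hat r-r\|_2^2\lesssim n^{-\frac{2s}{2s+d}}+\omega^2 .
\end{equation}
Uniformly over $\alpha,\nu\in[0,1]$ and over $\cH(\alpha,\nu)$,
\begin{align}
\E(\hat v-v)^2&\lesssim\min\Big\{\omega^2,\frac{\varepsilon_n}{\nu^2\alpha^{4+d/s_0}}\Big\},\label{u2}\\
\E\|\hat r-r\|_2^2&\lesssim n^{-\frac{2s}{2s+d}}+\min\Big\{\omega^2,\frac{\varepsilon_n}{\nu^2\alpha^{4+d/s_0}}\Big\}.\label{u3}
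\end{align}
\end{theorem}

Let $\mathcal R_n(\alpha,\nu)$ be the minimax MISE over $\cH(\alpha,\nu)$.

\begin{theorem}\label{lower}
Let $d/p<s<m$. Take $L$ large enough, and then $K$ large enough.
\begin{itemize}
\item[(a)] If $\min\cI\le1$, then for all $\alpha,\nu\in[0,1]$,
\[
\mathcal R_n(\alpha,\nu)\gtrsim n^{-\frac{2s}{2s+d}}+\min\Big\{\omega^2,\frac1{n\nu^2\alpha^{4+d/s_0}}\Big\}.
\]
\item[(b)] If $s<d/4$ and $\cI\supset[0,1]$, there is $\gamma<1/2$ such that $\liminf_n\mathcal R_n(1,n^{-\gamma})>0$.
\end{itemize}
\end{theorem}

Thus \eqref{rate} is the minimax rate for $s>d/4$. With no information on $v$, consistent estimation is then possible if and only if $n\nu^2\alpha^{4+d/s_0}\to\infty$. The rate is the same as for known $v$ if and only if $\nu^2\alpha^{4+d/s_0}\gtrsim n^{-d/(2s+d)}$.

At $s=d/4$ our bounds differ by at most a factor $\ln n$. For $s<d/4$, part (b) shows that \eqref{rate} is false, and we do not determine the exact dependence on small $\alpha$ and $\nu$. For fixed $\alpha$ and $\nu$ the bounds match for every $s>d/p$.

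\begin{corollary}\label{cor}
Let $d/p<s<m$, $\cI=[0,L]$ and $\delta\in(0,1]$. Consider the models satisfying A.1--A.5 with $\alpha=\delta$, in which the law of $U$ is at L\'evy distance at least $\delta$ from $\mathcal N(0,1)$. Uniformly over these models,
\[
\E(\hat v-v)^2\le C_\delta\,\varepsilon_n,\qquad\E\|\hat r-r\|_2^2\le C_\delta\,n^{-\frac{2s}{2s+d}}.
\]
\end{corollary}

\begin{remark}
Neither exception can be removed. If $r$ is a positive constant, all of $Y$ can be regarded as additive noise. If $U$ is standard normal and $0<c\le\min r$, then $(r-c,U,V+\sqrt c\,Z)$, with $Z$ an independent standard normal variable, gives the same law of $(X,Y)$.
\end{remark}

\begin{remark}
The second setting of \cite{CEKN}, where $V=g(X)$ with $g$ known, is covered by \eqref{u1}: subtract $g(X_i)$ from $Y_i$ and take $\cI=\{0\}$. Moreover, $\hat v$ can be subtracted from any other estimator of $\mu$. In the setting of Corollary~\ref{cor}, this adds at most $O(\sqrt{\varepsilon_n})$ to the root MISE. Hence a risk bound of order $n^{-2s/(2s+d)}$ for $\mu$ transfers to $r$ with the same leading constant.
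\end{remark}

\section{Auxiliary results and proofs of the main results}\label{proofs}

\subsection{Auxiliary results}

Under $\cH_0$ we have $\mu\in\cB^s_p(CL)$ and $\E[Y^4\mid X]\le16L^3$. Let $\beta_{j,k}$ be the wavelet coefficients of $\mu$.

\begin{lemma}\label{Lmu}
Under $\cH_0$, $\E\|\hat\mu-\mu\|_2^2\lesssim n^{-2s/(2s+d)}$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{Lmu}.}
A median of five block means deviates by more than $x$ only if three of them do. Chebyshev's inequality therefore gives $\mathbb P(|\hat\beta^{(5)}_{j,k}-\beta_{j,k}|>x)\lesssim(nx^2)^{-3}$. By \eqref{soft},
\[
\E\|\hat\mu_{j_*}-\mu\|_2^2\lesssim\sum_{j<J}\sum_k\Big(\min(\beta_{j,k}^2,\lambda_j^2)+n^{-3}\lambda_j^{-4}\Big)+\|\mu-P_J\mu\|_2^2 .
\]
By (B1), the last term is $O(n^{-2s/d}+n^{-1})$. Choose $2^{j_*}\sim n^{1/(2s+d)}$. The levels $j\le j_*$ contribute $O(2^{j_*d}/n)$, and so does the sum of all the terms $n^{-3}\lambda_j^{-4}$. For $j>j_*$ and $\pi=\min(p,2)$,
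\[
\sum_k\min(\beta_{j,k}^2,\lambda_j^2)\le\lambda_j^{2-\pi}\|\beta_{j,\cdot}\|_\pi^\pi\lesssim\frac{2^{j_*d}}n\,2^{-(j-j_*)(\pi s+\pi d-2d)}.
\]
Since $\pi s+\pi d>2d$, this $\hat\mu_{j_*}$ has risk $O(n^{-2s/(2s+d)})$. Given $\cS_1$, the estimator $\hat\mu$ is unbiased for the projection of $\mu$ on a space that contains $\hat\mu_{j_*}$ and has dimension $O(\ln n)$. Its integrated variance is thus $O(\ln n/n)$, and the lemma follows. \hfill$\Box$

\begin{lemma}\label{Lpilot}
Under $\cH_0$ and for $n$ large, there is an event $\Omega$, determined by $\cS_1$, with $\mathbb P(\Omega)\ge1-1/n$, on which $\tilde\mu\in\cB^s_p(CL)$, $\|D\|_\infty\lesssim1$,
\[
\|\Delta\|_\infty\le\zeta_n:=C\Big(\frac{\ln n}n\Big)^{\frac{s_0}{2s_0+d}}\qquad\text{and}\qquad\|\Delta\|_6^6+\|\Delta-D\|_4^4\lesssim\varepsilon_n .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{Lpilot}.}
Each block mean deviates by more than $\lambda$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-Q/8}\le n^{-2}$. Let $\Omega$ be the event that none of the $2^{Jd}\le n$ medians does so.

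On $\Omega$, the coefficients of $\tilde\mu$ are bounded in modulus by $|\beta_{j,k}|$, and those of $D=P_J\mu-\tilde\mu$ by $\min(|\beta_{j,k}|,2\lambda)$. Also $\Delta-D=\mu-P_J\mu$. By \eqref{wav},
\[
\|D\|_\infty+\|\Delta-D\|_\infty\lesssim\sum_j\min(2^{jd/2}\lambda,2^{-js_0})+2^{-Js_0}\lesssim\lambda^{\frac{2s_0}{2s_0+d}},
\]
and $\lambda^2\sim\ln n/n$.

Put $\bar p=\max(p,4)$, $\bar s=s_0+d/\bar p$ and $\pi=\min(\bar p,6)$. By (B1), $\|\Delta-D\|_6^6\lesssim\|\Delta-D\|_4^4\lesssim n^{-4\bar s/d}$. The sixth power of the $L^6$ norm of level $j$ of $D$ is at most a constant times
\[
\min\big\{(2^{jd/2}\lambda)^6,\ (2^{jd/2}\lambda)^{6-\pi}2^{-j\bar s\pi}\big\}.
\]
The second expression decreases geometrically in $j$, because either $\pi=6$ or $d(6-\pi)/2\le d<\bar s\pi$. The two expressions agree when $2^{j(\bar s+d/2)}=1/\lambda$. Summing sixth roots gives $\|D\|_6^6\lesssim(\ln n/n)^{6\bar s/(2\bar s+d)}$. Finally, $\bar s>d/4$ if $s>d/4$, and $\bar s=s$ otherwise. In each case both bounds are $O(\varepsilon_n)$. \hfill$\Box$

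\medskip
In the next three lemmas the model belongs to $\cH(\alpha,\nu)$ with $\alpha,\nu>0$, and $\alpha_r=\max r-\min r$. We condition on a value of $\cS_1$ in $\Omega$ and suppose that
\begin{equation}\label{small}
\zeta_n\le\min\{\alpha_r/4,\ 1/(6L)\}.
\end{equation}
Then $\alpha_r/2\le\tilde\alpha\le2\alpha_r$ and $b_l\le1/(50L)$, so $\mu$ and $\tilde\mu$ map every $A_{l,i}$ into $\cY$. Moreover, $y_0:=M-v\ge5/(6L)$, so $v$ is an admissible value of $w$. Also $\cY-v\subset[1/(3L),2L]$. On the sets $A_{l,i}$ we have
\[
\varphi_t=F_t(\mu),\qquad F_t(y):=\varphi_U(t\sqrt{y-v})\,\varphi_V(t).
\]
The first three derivatives of $\varphi_U$ are bounded by $1$, $1$ and $\sqrt L$. For $0\le t\le t_0$, the chain rule gives $\|F_t-1\|_*\le10L^{5/2}t$, and hence $F_t\in\mathcal F$.

\begin{lemma}\label{Lsets}
For all $l$ and $i$, $|A_{l,i}|\gtrsim2^{-l(d+d/s_0)}\alpha_r^{d/s_0}$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{Lsets}.}
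By continuity there is a point $x_0$ with $\tilde\mu(x_0)=M-5ib_l$. By (B2), on a subcube containing $x_0$ of side $\ell\sim b_l^{1/s_0}$, the function $\tilde\mu$ is within $b_l/4$ of a polynomial of degree at most $m$. This polynomial has oscillation at most $2\tilde\alpha$ on the subcube. By Markov's inequality for polynomials, its gradient there is $O(\tilde\alpha/\ell)$. It therefore varies by at most $b_l/2$ on a smaller cube containing $x_0$, of side $\sim2^{-l}\ell$. That cube lies in $A_{l,i}$. \hfill$\Box$

\begin{lemma}\label{Lfun}
Let $A$ be one of the sets $A_{l,i}$, and put
\[
\cE_A=n^{-1/2}+\sup_{\|F\|_*\le1}\big|\hat S_A(F)-\langle F(\mu)\rangle_A\big|+\int_0^{t_0^2}|\hat\Lambda_A(z)-\Lambda_A(z)|\,dz .
\]
Then $\E[\cE_A^2\mid\cS_1]\lesssim\varepsilon_n/|A|$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{Lfun}.}
Fix $t\in[0,t_0]$.

\emph{Stochastic error.} We have $\E[W_i\mid X_i]=\Delta(X_i)$ and $\E[W_i^2\mid X_i]\lesssim1$. Thus the estimators \eqref{lin} are unbiased, with variance $O(\|h\|_2^2/n)$. Likewise $\E\tilde D=D$, and $\int h\tilde D$ has variance $O(\|h\|_2^2/n)$. By \eqref{wav}, $\sup_x\E\tilde D(x)^2\lesssim1$.

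Now let $\Xi$ be one of the bounded functions $\varphi_t,\Delta,D$. Given $\cS_2$, the estimator of $\int h\Xi D$ has mean $\int h\Xi\tilde D$ and variance $O(\|h\tilde D\|_2^2/n)$. Consequently each of the six estimation errors $\mathsf e(h)$ is linear in $h$ and satisfies $\E|\mathsf e(h)|^2\lesssim\|h\|_2^2/n$.

For $H\in C^1(\cY)$ we can write
\[
\mathbf 1_AH(\tilde\mu)=H(\min\cY)\mathbf 1_A+\int_{\cY}H'(y)\mathbf 1_{A\cap\{\tilde\mu>y\}}\,dy .
\]
Every coefficient in $S_A$ and $R_{A,t}$ has the form $H(\tilde\mu)$, with $H$ bounded in $C^1$ when $\|F\|_*,\|G\|_*\le2$. Uniformly over such $F,G$, it follows that
\[
|\hat S_A-S_A|+|\hat R_{A,t}-R_{A,t}|\lesssim Z_t:=\frac1{|A|}\sum_{\mathsf e}\Big(|\mathsf e(\mathbf 1_A)|+\int_{\cY}|\mathsf e(\mathbf 1_{A\cap\{\tilde\mu>y\}})|\,dy\Big),
\]
and $\E Z_t^2\lesssim1/(n|A|)$.

\emph{Approximation error.} Let $B=\langle|\Delta|^3+(\Delta-D)^2\rangle_A$. By the Cauchy--Schwarz inequality and Lemma~\ref{Lpilot}, $B^2\lesssim\varepsilon_n/|A|$. Put $E_t=Z_t+B+1/n$, so that $\E E_t^2\lesssim\varepsilon_n/|A|$. Note that
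\[
\Delta^2/2-(\Delta D-D^2/2)=(\Delta-D)^2/2,\qquad\Delta^2|D|\lesssim|\Delta|^3+(\Delta-D)^2 .
\]
Write $G^\circ=G(\tilde\mu)+G'(\tilde\mu)D$. For $\|F\|_*,\|G\|_*\le2$, Taylor's formula now gives
\begin{align}
|\hat S_A(F)-\langle F(\mu)\rangle_A|&\lesssim E_t,\label{f1}\\
|\hat R_{A,t}(F,G)-\langle(F_t-F)(\mu)\,G^\circ\rangle_A|&\lesssim E_t,\label{f2}\\
\langle|G(\mu)-G^\circ|^2\rangle_A&\lesssim E_t.\label{f3}
\end{align}

\emph{The logarithm.} Write $\hat F=\hat F_{A,t}$ and $\delta=(F_t-\hat F)(\mu)$. By \eqref{f2}, the criterion defining $\hat F$ is $O(E_t)$ at $F_t\in\mathcal F$, and hence also at $\hat F$. Then \eqref{f2} and \eqref{f3} imply, for all $G\in C^3(\cY)$,
\[
|\langle\delta\,G(\mu)\rangle_A|\lesssim\Big(E_t+\sqrt{E_t\langle|\delta|^2\rangle_A}\Big)\|G\|_* .
\]
Taking for $G$ the complex conjugate of $F_t-\hat F$ gives $\langle|\delta|^2\rangle_A\lesssim E_t$. Next take
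\[
G=\int_0^1\frac{d\theta}{\theta F_t+(1-\theta)\hat F}.
\]
As $\mathcal F$ is convex, $\|G\|_*\lesssim1$. Also $(F_t-\hat F)G=\log F_t-\log\hat F$. Hence
\[
|\Lambda_A(t^2)-\langle\log\hat F(\mu)\rangle_A|\lesssim E_t .
\]
Since $\|\log\hat F\|_*\lesssim1$, \eqref{f1} yields $|\hat\Lambda_A(t^2)-\Lambda_A(t^2)|\lesssim E_t$. Integrating in $z=t^2$ and using \eqref{f1} once more proves the lemma. \hfill$\Box$

\medskip
Define the population version of $\hat\Gamma_l$ by
\[
\Gamma_l(w,\tau)=\int_0^{t_0^2}\det\Big(1,\ \Lambda_{A_{l,i}}(z),\ \langle H_{z,w,\tau}(\mu)\rangle_{A_{l,i}}\Big)_{i=1,2,3}\,dz .
\]

\begin{lemma}\label{Ldet}
We have $\Gamma_l(v,\tau)=0$ for all $l$ and $\tau$. There is an integer $l_1$, depending only on $L$ and $K$, such that if $n\ge l_1$ and $\zeta_n\le b_{l_1}$, then for all admissible $w$,
\[
\sup_\tau|\Gamma_{l_1}(w,\tau)|\gtrsim\nu\,\alpha_r^3\,|w-v| .
\]
\end{lemma}

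\noindent\textbf{Proof of Lemma \ref{Ldet}.}
For $0<u\le1/4$, put $a(u)=\chi(\sqrt u)$ and
\[
\bar a(u)=\int_0^1a(u\theta)(1-\theta)^4\,d\theta=u^{-5}\int_0^ua(z)(u-z)^4\,dz .
\]
The second expression and A.6 show that
\begin{equation}\label{der}
|\bar a^{(i)}(u)|\lesssim u^{-i}\|\chi\|_\infty\lesssim u^{-i}\nu,\qquad0\le i\le4 .
\end{equation}

\emph{Step 1: an exact formula.} A determinant is linear in each row. Hence $\Gamma_l(w,\tau)$ is the average, over $(x_1,x_2,x_3)\in A_{l,1}\times A_{l,2}\times A_{l,3}$, of
\[
\Phi=\int_0^{t_0^2}\det\big(1,\ \log\varphi_{\sqrt z}(x_i),\ H_{z,w,\tau}(\mu(x_i))\big)_{i=1,2,3}\,dz .
\]
Write $r_i=r(x_i)$, $c=v-w$ and $\kappa=\tau/(M-w)$. Then $\tau\varrho_w(\mu(x_i))=\kappa(r_i+c)$, and
\[
\log\varphi_{\sqrt z}(x_i)=\log\varphi_V(\sqrt z)-zr_i/2+a(zr_i).
\]
The first summand gives a column proportional to the first column, so it contributes nothing. Neither does the second, because $\int zH_{z,w,\tau}(\mu(x_i))\,dz$ is affine in $r_i$. For the third,
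\[
\int a(zr_i)H_{z,w,\tau}(\mu(x_j))\,dz=\tau\,\bar a(\kappa r_i(r_j+c)).
\]
With sums over $(i,j)=(1,2),(2,3),(3,1)$, we obtain
\begin{equation}\label{cyc}
\Phi=\tau\sum\big[\bar a(\kappa r_i(r_j+c))-\bar a(\kappa r_j(r_i+c))\big]=\tau\kappa c\sum(r_i-r_j)\,\Theta(r_i,r_j),
\end{equation}
where
\[
\Theta(y,y')=\int_0^1\bar a'\big(\kappa yy'+\kappa c(\theta y+(1-\theta)y')\big)\,d\theta
\]
is symmetric. In particular $\Phi=0$ if $w=v$.

\emph{Step 2: choice of the frequency.} Let $\mathcal D\chi(u)=(u\bar a'(u))''=2\bar a''(u)+u\bar a'''(u)$. We claim that there is a finite subset of $(0,t_1^2]$, depending only on $L$ and $K$, which contains a point $u_0$ with
\begin{equation}\label{nondeg}
|\mathcal D\chi(u_0)|\gtrsim\nu .
\end{equation}
Let $\mathcal K$ be the set of $K$-Lipschitz functions $\xi:[0,1/2]\to\mathbb C$ with $\xi(0)=0$ and $\inf_z\sup_{[0,t_1]}|\xi(t)-zt^2|\ge1/K$. It is compact in the uniform norm and contains $\chi/\nu$. For fixed $u$, the map $\xi\mapsto\mathcal D\xi(u)$ is linear and continuous, by the first inequality in \eqref{der}.

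Suppose that $\mathcal D\xi$ vanishes on $(0,t_1^2]$ for some $\xi\in\mathcal K$. The corresponding $\bar a$ is then a combination of $1$, $\ln u$ and $u$ on this interval. It tends to $0$ at the origin, so it is a multiple of $u$. Differentiating $u^5\bar a(u)$ five times shows that $a$ is also a multiple of $u$. Thus $\xi(t)=zt^2$ on $[0,t_1]$, a contradiction.

The open sets $\{\xi:|\mathcal D\xi(u)|>1/k\}$, for $u\in(0,t_1^2]$ and $k\ge1$, therefore cover $\mathcal K$. A finite subcover proves \eqref{nondeg}.

\emph{Step 3: expansion.} Take $\tau=u_0/y_0$, which is at most $t_0^2/2$. Then $\tau\sim\kappa\sim1$, $|c|\lesssim1$ and $\kappa y_0(y_0+c)=u_0$. For $y,y'\in\cY-v$, the argument of $\bar a'$ in $\Theta$ lies in $[\tau/(9L),1/4]$. By \eqref{der}, the third derivatives of $\Theta$ are $O(\nu)$ there.

Suppose that $\zeta_n\le b_l$, and put $h_i=r_i-y_0$. Then $|h_i+5ib_l|\le2b_l$. So $|h_i|\le17b_l$, and the $h_i$ are at mutual distance at least $b_l$. The cyclic sums satisfy
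\begin{gather*}
\sum(h_i-h_j)=\sum(h_i-h_j)(h_i+h_j)=0,\\
\sum(h_i-h_j)h_ih_j=-\sum(h_i-h_j)(h_i^2+h_j^2)=(h_1-h_2)(h_1-h_3)(h_2-h_3)=:\mathcal V,
\end{gather*}
and $\mathcal V\ge b_l^3$ since $h_1>h_2>h_3$. At $(y_0,y_0)$, direct differentiation gives
\begin{align*}
\partial_1\partial_2\Theta&=\kappa\bar a''(u_0)+\kappa^2\bar a'''(u_0)(y_0^2+y_0c+c^2/6),\\
\partial_1^2\Theta&=\kappa^2\bar a'''(u_0)(y_0^2+y_0c+c^2/3).
\end{align*}
Hence $\partial_1\partial_2\Theta-\frac12\partial_1^2\Theta=\frac\kappa2\mathcal D\chi(u_0)$. Expanding the symmetric function $\Theta$ to second order in \eqref{cyc} yields
\[
\Phi=\tau\kappa c\Big(\frac\kappa2\,\mathcal D\chi(u_0)\,\mathcal V+O(\nu b_l^4)\Big).
\]
The factor $\mathcal D\chi(u_0)$ does not depend on $(x_1,x_2,x_3)$. Averaging and using \eqref{nondeg}, we get $|\Gamma_l(w,\tau)|\ge\nu|c|b_l^3(C^{-1}-Cb_l)$, with $C$ depending only on $L$ and $K$. Since $b_l\le2^{-l}$, a sufficiently large fixed $l_1$ makes the bracket at least $1/(2C)$. As $b_{l_1}\sim\alpha_r$, the lemma follows. \hfill$\Box$

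\subsection{Proofs of the main results}

\noindent\textbf{Proof of Theorem \ref{upper}.}
We always have $|\hat v-v|\le\omega\le L$. With Lemma~\ref{Lmu}, this gives \eqref{u1}. The same lemma shows that \eqref{u2} implies \eqref{u3}. It remains to prove that $\E(\hat v-v)^2\lesssim\varepsilon_n\nu^{-2}\alpha^{-4-d/s_0}$.

This is immediate if $\nu=0$, if $n\alpha^{4+d/s_0}\le1$, or if $n$ is bounded. Otherwise $\alpha_r\ge n^{-s_0/(4s_0+d)}$, so $\zeta_n/\alpha_r\to0$ uniformly. We may therefore assume \eqref{small}, $n\ge l_1$, and $\zeta_n\le b_{l_1}$ on $\Omega$. The complement of $\Omega$ contributes at most $L^2/n$.

On $\Omega$, put $\cE_l=\sum_i\cE_{A_{l,i}}$ and $\cE=\sum_{l=0}^n2^{-l^2}\cE_l$. Lemmas~\ref{Lsets} and~\ref{Lfun} and Minkowski's inequality give
\begin{equation}\label{EE}
\E[\cE^2\mid\cS_1]\lesssim\varepsilon_n\,\alpha_r^{-d/s_0}.
\end{equation}
With $\Lambda_i$ and $H_i$ denoting the entries of row $i$, the determinant in $\Gamma_l$ equals
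\[
(\Lambda_2-\Lambda_1)(H_3-H_1)-(\Lambda_3-\Lambda_1)(H_2-H_1).
\]
Each of the four differences is $O(\alpha_r)$, because $\log F_t$ and $H_{z,w,\tau}$ are uniformly Lipschitz and $\mu$ has oscillation $\alpha_r$. Hence $\sup_{w,\tau}|\hat\Gamma_l-\Gamma_l|\lesssim\alpha_r\cE_l+\cE_l^2$, and
\[
\sum_l4^{-l^2}\sup_{w,\tau}|\hat\Gamma_l-\Gamma_l|\lesssim\alpha_r\cE+\cE^2 .
\]
By Lemma~\ref{Ldet}, the criterion defining $\tilde v$ is $O(\alpha_r\cE+\cE^2)$ at $w=v$. As $1/n\le\cE^2$, the same holds at $\tilde v$. Keeping only the term $l=l_1$ and using Lemma~\ref{Ldet} again gives
\[
\nu\alpha_r^3|\hat v-v|\le\nu\alpha_r^3|\tilde v-v|\lesssim\alpha_r\cE+\cE^2 .
\]
If $\cE\le\alpha_r$, it follows that $|\hat v-v|\lesssim\cE/(\nu\alpha_r^2)$. If $\cE>\alpha_r$, the same bound holds, because $\cE/(\nu\alpha_r^2)\ge1/L$ and $|\hat v-v|\le L$. We conclude from \eqref{EE} and $\alpha_r\ge\alpha$. \hfill$\Box$

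\medskip
\noindent\textbf{Proof of Corollary \ref{cor}.}
We check A.6 with $\nu=1$. We always have $|\chi'|\le5/2$. Suppose that $\chi(t)=zt^2$ on $[0,t_1]$. Since $\chi'(0)=\ii\E[U]$ and $\chi''(0)=\E[U]^2$, we get $z=0$. Then $\varphi_U(t)=e^{-t^2/2}$ near the origin. So $U$ has the moments of $\mathcal N(0,1)$, which determine that law.

The infimum in A.6 is therefore positive for every other law. It is continuous under weak convergence. The laws with $\E[U^2]=1$, $\E[U^4]\le L$ and L\'evy distance at least $\delta$ from $\mathcal N(0,1)$ form a weakly compact set. Thus A.6 holds with $K=K(\delta,L)$, and Theorem~\ref{upper} applies. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{lower}(a).}
Let $\mathsf h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Total variation is at most $\mathsf h$, and $\mathsf h^2$ is subadditive over products. We use two standard bounds \cite[Chapter 2]{Ts}.
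\begin{itemize}
\item \emph{Le Cam.} Suppose that two priors are supported on sets of functions at $L^2$ distance at least $\rho$, and that they induce laws of the sample at total variation distance at most $1/2$. Then the minimax MISE is $\gtrsim\rho^2$.
\item \emph{Assouad.} Consider the functions $r_0+\sum_k\epsilon_kg_k$, $\epsilon_k\in\{0,1\}$, where the $g_k$ have disjoint supports. If changing one $\epsilon_k$ moves the law of the sample by at most $1/2$ in total variation, then the minimax MISE is $\gtrsim\sum_k\|g_k\|_2^2$.
\end{itemize}
Fix $\eta\in C_c^\infty((0,1)^d)$ with $\eta\ge0$ and $\max\eta=1$, and put $v_1=\min\cI$. Let $\xi,\xi'$ be independent L\'evy processes with
\[
\log\E e^{\ii t\xi_u}=\log\E e^{\ii t\xi'_u}=u\Big\{-\Big(1-\frac\nu2\Big)\frac{t^2}2+\frac\nu2(\cos t-1)\Big\}.
\]
Then $\xi_u$ is centered, with variance $u$ and fourth moment $3u^2+\nu u/2$. For $c\in[0,1]$, the variable $U_c=\xi_{1+c}/\sqrt{1+c}$ has
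\[
\chi(t)=\frac\nu2\Big\{(1+c)\Big(\cos\frac t{\sqrt{1+c}}-1\Big)+\frac{t^2}2\Big\}.
\]
The functions in braces form a compact family in $C^1[0,1/2]$, and none is a multiple of $t^2$ on $[0,t_1]$. Hence all $U_c$ satisfy A.6 for $K$ large.

\emph{The first term.} Take $U=U_0$, $V=\xi'_{v_1}$ and
\[
r=1+2\eta+\delta2^{-js}\sum_k\epsilon_k\,\eta(2^j\cdot-k),\qquad2^j\sim n^{1/(2s+d)},
\]
where $k\in\{0,\dots,2^j-1\}^d$ and $\delta$ is a small constant. By (B3), these models belong to $\cH(\alpha,\nu)$ for $L$ large. Given $X$ and the jump parts $N_1,N_2$ of $U,V$, the response is normal with mean $\sqrt rN_1+N_2$ and variance $(1-\nu/2)(r+v_1)\ge1/2$. By convexity of $\mathsf h^2$, the conditional laws of $Y$ for two values $r,r'\in[1,4]$ satisfy $\mathsf h^2\lesssim(r-r')^2$. Changing one $\epsilon_k$ therefore gives $\mathsf h^2\lesssim n\delta^22^{-j(2s+d)}\lesssim\delta^2$ for the whole sample. Assouad's bound yields $\mathcal R_n\gtrsim n^{-2s/(2s+d)}$.

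\emph{The second term.} Let $z(x)=\alpha\,\eta(x/\alpha^{1/s_0})$, with $z=0$ if $\alpha=0$. For $0\le c\le c_1\le\min(\omega,1)$, consider
\[
r_c=1+c+z,\qquad U=U_c,\qquad V=\xi'_{v_1+c_1-c}.
\]
By (B3), these models also belong to $\cH(\alpha,\nu)$. Fix $x$, and put $y=z(x)/(1+c)$ and $g(y)=\cos(t\sqrt{1+y})-1$. The conditional density $p_c$ of $Y$ has log characteristic function
\[
-\Big(1-\frac\nu2\Big)(1+z(x)+v_1+c_1)\frac{t^2}2+\frac\nu2\big\{(1+c)g(y)+(v_1+c_1-c)g(0)\big\}.
\]
Its derivative in $c$ is
\[
\frac\nu2\{g(y)-yg'(y)-g(0)\}=-\frac\nu2\int_0^yu\,g''(u)\,du .
\]
Here $g''(u)$ is a combination of $t\sin(t\sqrt{1+u})$ and $t^2\cos(t\sqrt{1+u})$, with bounded coefficients that do not depend on $t$. Fourier inversion gives
\[
\partial_cp_c=p_c'*\mathsf m_1+p_c''*\mathsf m_2,
\]
where $\mathsf m_1,\mathsf m_2$ are signed measures on $[-2,2]$ of total variation $O(\nu z(x)^2)$.

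The density $p_c$ is a location mixture of a normal density $\phi$ with variance in $[1/2,4]$. By the Cauchy--Schwarz inequality, for $i=1,2$ and $|u|\le2$,
\[
\int\frac{p_c^{(i)}(\cdot-u)^2}{p_c}\le\int\frac{\phi^{(i)}(\cdot-u)^2}{\phi}\lesssim1 .
\]
Thus $\int(\partial_cp_c)^2/p_c\lesssim\nu^2z(x)^4$, and so $\mathsf h^2(p_0,p_{c_1})\lesssim c_1^2\nu^2z(x)^4$. Integrating in $x$, the laws of the sample for $c=0$ and $c=c_1$ satisfy
\[
\mathsf h^2\lesssim n\,c_1^2\,\nu^2\alpha^{4+d/s_0},\qquad\text{while}\qquad\|r_{c_1}-r_0\|_2=c_1 .
\]
Take $c_1^2=\delta\min\{\omega^2,(n\nu^2\alpha^{4+d/s_0})^{-1}\}$ with $\delta\le L^{-2}$ small. Le Cam's bound completes the proof. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{lower}(b).}
We use random signs, as in lower bounds for quadratic functionals \cite{BM}. Choose $\gamma$ with $\max\{1/3,4s/(4s+d)\}<\gamma<1/2$, and set $\nu=n^{-\gamma}$ and $\ell=\nu^{1/(2s)}$. Let $U$ be centered normal with a random variance, equal to $1\pm\sqrt\nu$ with equal probabilities. Then $\chi(t)=\ln\cosh(\sqrt\nu\,t^2/2)$, and $\chi/\nu\to t^4/8$ in $C^1[0,1/2]$. So A.6 holds for $K$ and $n$ large.

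Let $r_0=1+2\eta$, and choose $\eta_0\in C_c^\infty((-1,1)^d)$ with $\sum_{k\in\mathbb Z^d}\eta_0^2(\cdot-k)=1$. Under the first hypothesis, $r=r_0+1$ and $V=0$. Under the second, $V$ is standard normal and
\[
r=r_0+\sqrt{\nu(2r_0+1)}\sum_k\epsilon_k\,\eta_0(\cdot/\ell-k),
\]
where the $\epsilon_k$ are independent random signs. For $n$ large, these models belong to $\cH(1,\nu)$ by (B3), and the two hypotheses are at $L^2$ distance at least $1/2$. Let $p^*$ and $p_\epsilon$ be the corresponding densities of $(X,Y)$, and put $\bar p=\E_\epsilon p_\epsilon$.

Given $X=x$, each of these densities is a mixture of the $\mathcal N(0,\theta)$ densities $\phi_\theta$, over $|\theta-r_0(x)-1|\le C\sqrt\nu$. On this range, for $n$ large and $i\le3$,
\[
\int\frac{\sup_\theta|\partial_\theta^i\phi_\theta|^2}{\inf_\theta\phi_\theta}\lesssim1 .
\]
Under both $p^*$ and $\bar p$, the mixing law has mean $r_0+1$ and variance $\nu(r_0+1)^2+O(\nu^2)$. Taylor's formula in $\theta$ therefore gives
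\[
\mathsf h^2(p^*,\bar p)\lesssim\nu^3=o(1/n),\qquad\sup_{x,\epsilon}\int\frac{(p_\epsilon-\bar p)^2}{\bar p}\,dy\lesssim\nu .
\]

It remains to compare $\E_\epsilon p_\epsilon^{\otimes n}$ with $\bar p^{\otimes n}$. Let $\epsilon'$ be an independent copy of $\epsilon$. For each cell $I$ of the grid $\ell\mathbb Z^d$, put
\[
Z_I=\int_{I\cap[0,1]^d}\int\frac{(p_\epsilon-\bar p)(p_{\epsilon'}-\bar p)}{\bar p}\,dy\,dx .
\]
These variables are centered and bounded by $C\ell^d\nu$, and $O(\ell^{-d})$ of them are nonzero. Each depends only on the signs at the vertices of its cell, so they split into $2^d$ families of independent variables. H\"older's inequality and Hoeffding's lemma give
\[
\int\frac{(\E_\epsilon p_\epsilon^{\otimes n})^2}{\bar p^{\otimes n}}=\E\Big(1+\sum_IZ_I\Big)^n\le\E\exp\Big(n\sum_IZ_I\Big)\le\exp(Cn^2\ell^d\nu^2).
\]
The right side tends to $1$ because $\gamma>4s/(4s+d)$. Hence the total variation distance between the two hypotheses tends to $0$, and Le Cam's bound applies. \hfill$\Box$

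\end{document}
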